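\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\abar}{\overline\alpha}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Exact Regularization Thresholds of Two-stage LASSO and BPDN Schemes with Gaussian Measurements: Sharp Limits and a Three-halves Law}
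\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much regularization is admissible in the two-stage schemes of Shen, Hu and Hathibelagal Kammara for the LASSO and basis pursuit denoising (BPDN). These schemes recover a solution from its fitted values through a quadratically regularized basis pursuit (BP), which is exact only up to a threshold $\abar$ of the regularization parameter. We consider noisy Gaussian measurements whose number is proportional to the number $N$ of variables. For a fixed penalty parameter or residual tolerance $\lambda>0$, it is shown that $\abar$ converges to a positive constant given by a scalar variational formula. For $1/N\ll\lambda\ll1$, the threshold is asymptotic to $C_*\lambda^{3/2}$ with an explicit $C_*$. For $\lambda$ of order $1/N$ or smaller, including BP itself, the threshold remains random, and $N^{3/2}\abar$ has a limit law described by the zero cell of a Poisson hyperplane process. Consequently, the parameter rule proposed with these schemes has a sharp transition at $\lambda$ of order $N^{-2/3}$: it is exact above the transition and fails below it, with probability tending to one.
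\end{abstract}

\section{Motivation and Introduction}\label{sect:intro}

Adding a quadratic term to an $\ell_1$-problem makes its dual smooth, and many first-order and distributed methods for sparse recovery rest on this fact. As a motivating case, let $x$ solve the LASSO with a matrix $A\in\R^{m\times N}$, a vector $b\in\R^m$, and a penalty parameter $\lambda$. Shen, Hu and Hathibelagal Kammara \cite{SHK} observed that an arbitrarily small quadratic term may change the solution of the LASSO or BPDN. They therefore proposed a column partition based scheme with two stages. The first stage obtains the vector $Ax$ from a dual problem. The second stage obtains $x$ from the dual of
\[
 (P_\alpha):\quad \min_{x'\in\R^N}\ \|x'\|_1+\frac\alpha2\|x'\|_2^2\quad\mbox{subject to}\quad Ax'=Ax.
\]
The outcome is correct precisely when $\alpha$ does not exceed a threshold $\abar>0$. The gradient of the dual objective has the Lipschitz bound $\|A\|^2/\alpha$, so a large $\alpha$ is desirable, but $\abar$ is unknown. A rule of thumb that amounts to $\alpha=1/(10\|x\|_1)$ is suggested in \cite[Remark 5.1]{SHK}. We ask how large $\abar$ really is when $A$ and $b$ are Gaussian, as they are in the experiments of \cite{SHK}.

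The existence of a positive threshold goes back to Mangasarian and Meyer \cite{MM79}; see also \cite{FT07,Yin10}. Estimates of its size are available in two settings. In the first, the target is a sufficiently sparse vector. Lai and Yin \cite{LY13} justify $\alpha=1/(10\|x\|_\infty)$ under restricted isometry and related conditions, and Bruer, Tropp, Cevher and Becker \cite{BTCB14} use the statistical dimension to treat a target that is independent of a Gaussian $A$. In the second setting, due to Friedlander, Kubal, Plan and Scott \cite{FKPS25}, a linear program has a fixed feasible set and a Gaussian cost vector; see \cite{F26} for a related exponential limit law for stability radii. It is pointed out in \cite{FKPS25} that estimates of the first kind require far more sparsity than random BP instances have. Neither setting covers $(P_\alpha)$. Its feasible set is random, its target is a function of $A$, and for small $\lambda$ this target has nearly $m$ nonzero entries. A vector with that many nonzero entries, chosen independently of $A$, would not be recovered even for $\alpha=0$ \cite{ALMT14}.

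We find the asymptotics of $\abar$, with exact constants, when $m/N\to\delta\in(0,1)$ and $\lambda\ge0$ is bounded. There are three regimes:
\[
 \abar\to\alpha_*\ \ (\lambda\mbox{ fixed}),\qquad
 \abar/\lambda^{3/2}\to C_*\ \ (1/N\ll\lambda\ll1),\qquad
 N^{3/2}\abar\mbox{ has a limit law}\ \ (N\lambda\mbox{ convergent}).
\]
For BP with noisy data, the limit law is that of a constant times the product of a $\chi_3$ variable and an independent exponential variable. We are not aware of an earlier result that gives even the order of $\abar$ in any of these regimes.

The main difficulty is the dependence between $x$ and $A$. We remove it by conditioning on the primal-dual solution through the Kac--Rice formula. The joint density of a LASSO solution and its subgradient was used for fixed designs by Zhou \cite{Zhou14}, and Kac--Rice conditioning was combined with Gaussian comparison in \cite{CFM23}. The same calculation yields the empirical distribution of $x$, which is known for the LASSO with fixed $\lambda$ \cite{BM12,MM21} and for BP \cite{LW21}. For vanishing $\lambda$, however, $\abar$ is decided by the $o(N)$ nearly active dual constraints, which the empirical distribution does not see. We determine their distribution and reduce $\abar$ to the support function of a random polytope. A Poisson limit for a different polyhedron attached to the LASSO, its selection region, appears in \cite{PG26}.

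Section~\ref{sect:formulation} sets up the problems and characterizes the threshold. Section~\ref{sect:law} derives the distribution of the first-stage solution. The threshold is then computed for a fixed $\lambda$ in Section~\ref{sect:fixed} (Theorem~\ref{thm:fixed}) and for a vanishing $\lambda$ in Section~\ref{sect:vanishing} (Theorem~\ref{thm:vanishing}). Section~\ref{sect:rules} applies these results to parameter selection, and Section~\ref{sect:conclusions} concludes.

{\it Notation}. We write $\|\cdot\|$ for the Euclidean and operator norms, $A_\Scal$ for the columns of $A$ indexed by $\Scal$, and $\Pi_\Ccal$ for the projection onto $\Ccal$. The soft thresholding operator is $S_\theta(a)=\operatorname{sgn}(a)(|a|-\theta)_+$. The standard normal density is $\varphi$. We put $\Poi_\mu(i)=e^{-\mu}\mu^i/i!$ for $i\ge0$, with $0^0=1$, and $\Poi_\mu(i)=0$ for $i<0$. Limits are taken as $N\to\infty$. For random quantities, $\to$ denotes convergence in probability and $\Rightarrow$ convergence in law. The abbreviation w.h.p.\ means with probability tending to one. Constants $C$ do not depend on $N$ and may change from line to line.

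\section{Problem Formulation and Solution Properties}\label{sect:formulation}

The following setting is used throughout.

\gap
\noindent$\bullet$ {\bf Data}. The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $m/N\to\delta\in(0,1)$. Further, $b=Ax^\circ+w$, where $w\sim\mathcal N(0,\sigma^2I_m)$ is independent of $A$ and the noise level $\sigma>0$ is fixed. The signal $x^\circ$ is deterministic, $\|x^\circ\|_\infty\le K$ for a constant $K$, and the empirical distribution of its entries converges to the law of a random variable $X^\circ$. No sparsity is assumed. The case $x^\circ=0$ gives independent Gaussian $A$ and $b$.

\gap
\noindent$\bullet$ {\bf First-stage Problems}. Let $\lambda=\lambda_N\ge0$ converge to $\lambda_\infty<\infty$, and consider one of
\[
 \mbox{LASSO}:\ \ \min_{x'}\ \frac12\|Ax'-b\|^2+\lambda\|x'\|_1;\qquad
 \mbox{BPDN}:\ \ \min_{x'}\ \|x'\|_1\ \mbox{ subject to }\ \|Ax'-b\|\le\lambda\sqrt m.
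\]
When $\lambda=0$, both stand for BP, i.e., minimizing $\|x'\|_1$ subject to $Ax'=b$. For BPDN we assume $\lambda_\infty^2<\sigma^2+\E(X^\circ)^2/\delta$. Then $\|b\|>\lambda\sqrt m$ w.h.p., and we discard the complementary event, on which the solution is zero. Put $\iota=1$ for the LASSO and $\iota=0$ for BPDN. The optimality conditions of all these problems read
\begin{equation}\label{eqn:KKT}
 Ax+\ell y=b,\qquad A^Ty=v\in\partial\|x\|_1,\qquad\mbox{where}\quad \rho:=\|y\|/\sqrt m>0,\quad \ell:=\lambda\rho^{\iota-1}.
\end{equation}
Let $\Scal$ be the support of $x$ and $\Tcal$ its complement. Put $k:=|\Scal|$, $d:=m-k$, and $s:=v_\Scal=\operatorname{sgn}(x_\Scal)$.

\begin{lemma}\label{lem:generic}
Almost surely, (\ref{eqn:KKT}) has a unique solution $(x,v,y)$, the matrix $A_\Scal$ has full column rank, $\|v_\Tcal\|_\infty<1$, and $d=0$ if $\lambda=0$.
\end{lemma}

\begin{proof}
Almost surely, $\{y\,|\,\|A^Ty\|_\infty\le1\}$ is a polytope, and the columns of $A$ that are active at any of its points are linearly independent. Solutions of (\ref{eqn:KKT}) exist by duality. The vector $y$ is unique. Indeed, for the LASSO it is the projection of $b/\lambda$ onto the polytope, and for BPDN uniqueness is \cite[Lemma 4.3]{SHK}. For BP and almost every $b$, the function $b^Ty$ has a unique maximizer on the polytope, which is a vertex. Linear independence then determines $x$. If an active column has a zero coefficient, then $b=Ax+\ell y$ lies in one of finitely many smooth images of sets of dimension at most $m-1$. This has probability zero, since $b$ has a density given $A$.
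\end{proof}

\noindent$\bullet$ {\bf Second-stage Threshold}. Define $\abar:=\sup\{\alpha\ge0\,|\,x\mbox{ solves }(P_\alpha)\}$, and introduce the polyhedral cone
\[
 \Kcal_\alpha:=\Big\{h\in\R^N\ \Big|\ v^Th=0,\ \ \sum_{j\in\Tcal}\big(|h_j|-v_jh_j\big)+\alpha\,x^Th\le0\Big\}.
\]

\begin{lemma}\label{lem:threshold}
Almost surely, $x$ is the only solution of $(P_0)$, and for each $\alpha>0$:
\begin{itemize}
\item[(i)] $\alpha\le\abar$ if and only if $x$ solves $(P_\alpha)$, if and only if $\range(A^T)$ meets $\partial\|x\|_1+\alpha x$;
\item[(ii)] $\abar\ge\alpha$ if $\ker A\cap\Kcal_\alpha=\{0\}$, and $\abar\le\alpha$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
The last condition in (i) is the optimality condition of $(P_\alpha)$. The set of $\alpha\ge0$ satisfying it is a projection of a polyhedron and contains $0$, so it is a closed interval. This proves (i).

Let $0\ne h\in\ker A$. Then $v^Th=0$, and the left side of the inequality defining $\Kcal_\alpha$ is the directional derivative of the objective of $(P_\alpha)$ at $x$ along $h$. The sum over $\Tcal$ is positive by Lemma~\ref{lem:generic}. This gives uniqueness for $(P_0)$ and the first part of (ii). If $h\in\Kcal_\alpha$, then $x^Th<0$, so the derivative is negative for every larger parameter.
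\end{proof}

\section{Distribution of the First-stage Solution}\label{sect:law}

\subsection{Conditioning on the Primal-dual Solution}

Put
\[
 u:=x^\circ-x,\qquad \tau^2:=\sigma^2+\frac{\|u\|^2}m,\qquad \omega:=m\sigma^2+\|u_\Tcal\|^2,\qquad \Sigma:=I_N-\frac{uu^T}{m\tau^2}.
\]
Let $\Sigma_\Scal$ be the principal submatrix of $\Sigma$ indexed by $\Scal$. Then
\begin{equation}\label{eqn:Sigma}
 \Sigma^{-1}=I+\frac{uu^T}{m\sigma^2},\qquad \Sigma_\Scal^{-1}=I+\frac{u_\Scal u_\Scal^T}\omega,\qquad \det\Sigma_\Scal=\frac\omega{m\tau^2}.
\end{equation}
Let the columns of $O=O(y)$ be a measurably chosen orthonormal basis of $y^\perp$, and set $B:=\sqrt m\,O^TA\in\R^{(m-1)\times N}$. Thus $\range(A^T)=\R v+\range(B^T)$. Finally, let $\chi_{m-1}$ be a chi variable with $m-1$ degrees of freedom, independent of the data, and define
\[
 t:=\frac{\sqrt m\,\tau}{\chi_{m-1}},\qquad \theta:=\frac t\rho,\qquad \zeta:=x+\theta v,\qquad \vartheta:=\theta^\iota t^{1-\iota},\qquad \mu:=\frac{m\ell}\theta=\frac{m\lambda}\vartheta.
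\]
Since $x=S_\theta(\zeta)$ and $v=(\zeta-x)/\theta$, the triple $(\zeta,\rho,t)$ determines $x$, $v$, $u$ and $d$.

We use the weighted Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW09}. Let $F$ be a random field from an open subset of $\R^n$ to $\R^n$, jointly Gaussian with $A$. Suppose that it has $C^1$ paths, nondegenerate values, and almost surely no singular zeros. Then
\[
 \E\sum_{q:\,F(q)=0}\phi(q,A)=\int\E\big[\phi(q,A)\,|\det F'(q)|\ \big|\ F(q)=0\big]\,p_{F(q)}(0)\,dq,
\]
where $p_{F(q)}$ is the density of $F(q)$. The formula extends from continuous weights to all Borel $\phi\ge0$ by a monotone class argument.

\begin{proposition}\label{prop:density}
\begin{itemize}
\item[(i)] Let $\Prob_\Sigma$ be the law of a matrix with $m-1$ independent $\mathcal N(0,\Sigma)$ rows. Given $(x,v,y,t)$, the matrix $B$ has density $J/\E_\Sigma J$ with respect to $\Prob_\Sigma$, where
\[
 J:=\det\big(\rho^{-2}ss^T+B_\Scal^TB_\Scal\big)-(1-\iota)\det\big(B_\Scal^TB_\Scal\big).
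\]
Moreover, $\E_\Sigma J^2\le3m^2(\E_\Sigma J)^2$.
\item[(ii)] The density of $(\zeta,\rho,t)$ is
\begin{equation}\label{eqn:density}
 \frac{2(m-1)D}{\sqrt{2\pi m}\,\sigma\rho}\,e^{-mY^2/(2\sigma^2)}\cdot\Poi_\mu(d)\cdot\prod_{j=1}^N\frac1t\,\varphi\Big(\frac{\zeta_j-x^\circ_j}t\Big),
\end{equation}
where
\[
 D:=\frac\omega{m\tau^2}\Big(\iota d+\frac k{\rho^2}\Big)+\frac{(u_\Scal^Ts)^2}{m\tau^2\rho^2},\qquad Y:=\ell\rho-\frac{u^Tv}{m\rho}-\frac{\sigma^2}t.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) Parametrize $(x,v)$ by $z=x+v$, so that $x=S_1(z)$. Consider $F(z,y):=(Ax+\ell y-b,\ A^Ty-v)$ on the set where $y\ne0$ and $|z_j|\ne1$ for all $j$. Its values are nondegenerate because $\sigma>0$. Let $\hat y:=y/\|y\|$. The derivative of $y\mapsto\ell y$ is $\ell(I-(1-\iota)\hat y\hat y^T)$. Block elimination shows that $\det F'=0$ if $k>m$, and that otherwise
\[
 |\det F'|=\ell^d\det(A_\Scal^TA_\Scal)\Big(1-(1-\iota)\big\|\Pi_{\ker A_\Scal^T}\hat y\big\|^2\Big).
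\]
By Lemma~\ref{lem:generic}, $F$ has exactly one zero, which is nonsingular; for BPDN, note that $k\ge1$ and $A_\Scal^T\hat y\ne0$. On the discarded event it almost surely has no zero. Hence the Kac--Rice formula gives the joint law of $(z,y,A)$.

When $A^Ty=v$, we have $mA_\Scal^TA_\Scal=\rho^{-2}ss^T+B_\Scal^TB_\Scal$. Computing the Gram determinant of $[\hat y,\sqrt mA_\Scal]$ in two ways gives $\det(mA_\Scal^TA_\Scal)\|\Pi_{\ker A_\Scal^T}\hat y\|^2=\det(B_\Scal^TB_\Scal)$. Thus $|\det F'|=\ell^dm^{-k}J$. Put $Y_0:=\ell\rho-u^Tv/(m\rho)$. For fixed $(z,y)$, the equation $F=0$ is equivalent to
\begin{equation}\label{eqn:three}
 A^Ty=v,\qquad \hat y^Tw=\sqrt m\,Y_0,\qquad Bu/\sqrt m+O^Tw=0,
\end{equation}
and the three left sides are independent. Only the last equation involves $B$, and conditioning on it gives $B$ the law $\Prob_\Sigma$. This proves the first assertion.

For $k\ge1$, choose an orthonormal basis $f_1,\ldots,f_k$ of $\R^k$ with $f_k$ parallel to $\Sigma_\Scal^{-1/2}s$. Under $\Prob_\Sigma$, the vectors $h_i:=B_\Scal\Sigma_\Scal^{-1/2}f_i$ are independent and standard normal. Let $r_i$ be the distance from $h_i$ to the span of $h_1,\ldots,h_{i-1}$. The variables $r_i^2\sim\chi^2_{m-i}$ are independent, and Gram--Schmidt orthogonalization gives
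\begin{equation}\label{eqn:Bartlett}
 J=\det\Sigma_\Scal\cdot r_1^2\cdots r_{k-1}^2\,\big(\iota r_k^2+\rho^{-2}s^T\Sigma_\Scal^{-1}s\big).
\end{equation}
Therefore $\E_\Sigma J=(m-1)!\,D/d!$, and $\E_\Sigma J^2/(\E_\Sigma J)^2\le3\prod_{i=1}^{m-1}(1+2/i)\le3m^2$. For $k=0$ we have $J=\iota$, and the formula for $\E_\Sigma J$ and the stated bound remain true.

(ii) By (\ref{eqn:three}), the density of $(z,y)$ is
\[
 \frac{e^{-\|v\|^2/(2\rho^2)}}{(2\pi\rho^2)^{N/2}}\cdot\frac{e^{-mY_0^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\cdot\frac1{(2\pi\tau^2)^{(m-1)/2}}\cdot\frac{\ell^d\,(m-1)!\,D}{m^k\,d!}.
\]
To pass to $(\zeta,\rho,t)$, we multiply by the polar coordinate factor, the conditional density of $t$, and the Jacobian of $\zeta\mapsto z$. These are, respectively,
\[
 \frac{2(\pi m)^{m/2}\rho^{m-1}}{\Gamma(m/2)},\qquad
 \frac{(m\tau^2)^{(m-1)/2}\,t^{-m}\,e^{-m\tau^2/(2t^2)}}{2^{(m-3)/2}\,\Gamma((m-1)/2)},\qquad \theta^{k-N}.
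\]
Since $\zeta-x^\circ=\theta v-u$, expanding the squares shows that
\[
 \frac{\|v\|^2}{\rho^2}+\frac{mY_0^2}{\sigma^2}+\frac{m\tau^2}{t^2}=\frac{\|\zeta-x^\circ\|^2}{t^2}+\frac{mY^2}{\sigma^2}+2\mu.
\]
The powers of $\tau$ cancel, and those of $m,\rho,t,\theta,\ell$ combine to $m^{-1/2}\rho^{-1}t^{-N}\mu^d$. The identity $\Gamma(m/2)\Gamma((m-1)/2)=2^{2-m}\sqrt\pi\,(m-2)!$ then yields (\ref{eqn:density}).
\end{proof}

\subsection{Limit of the Empirical Distribution}

For fixed $(\rho,t)$, let $\Prob_{\rho,t}$ denote the product law $\zeta\sim\mathcal N(x^\circ,t^2I_N)$. The next lemma transfers estimates from this law to the true one. We often combine it with the Chernoff bound
\begin{equation}\label{eqn:Poisson}
 \Poi_\mu(d)\le\exp\big(-(d-\mu)^2/(2\max\{d,\mu\})\big),\qquad d\ge0,\ d\ne\mu.
\end{equation}

\begin{lemma}\label{lem:transfer}
For a suitable $C$, w.h.p.\ $(\rho,t)$ lies in $\mathcal R_N:=[1/N,C]\times[\sigma/2,N]$. If events $\mathcal E_N$ determined by $(\zeta,\rho,t)$ satisfy $\sup_{\mathcal R_N}\E_{\rho,t}[\mathbf 1_{\mathcal E_N}\Poi_\mu(d)]=o(N^{-6})$, then $\Prob(\mathcal E_N)\to0$.
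\end{lemma}

\begin{proof}
Since $\delta<1$, w.h.p.\ the singular values of $A$ and the number $\|b\|/\sqrt m$ lie in $[1/C,C]$. Then $\|y\|\le C\|v\|\le C\sqrt N$. If $x\ne0$, then $\|y\|\ge\|v\|/\|A\|\ge1/C$. If $x=0$, which occurs only for the LASSO, then $y=b/\lambda$. Comparing $x$ with the least norm solution of $Ax'=b$ gives $\|x\|_1\le CN$, so $\sigma\le\tau\le C\sqrt N$. As $t/\tau\to1$, the first assertion follows. For the second, note that $D\le m+k/\rho^2$. Hence the first factor in (\ref{eqn:density}) is $O(N^{9/2})$ on $\mathcal R_N$, whose area is $O(N)$.
\end{proof}

Let $Z$ be standard normal and independent of $X^\circ$. Given $t,\theta>0$, put
\[
 X:=S_\theta(X^\circ+tZ),\qquad V:=(X^\circ+tZ-X)/\theta,\qquad U:=X^\circ-X,
\]
and consider the equations
\begin{equation}\label{eqn:SE}
 t^2=\sigma^2+\E U^2/\delta,\qquad \Prob(X\ne0)=\delta\,(1-\lambda_\infty/\vartheta).
\end{equation}
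For the LASSO and BP, these are the fixed point equations of \cite{BM12,MM21,LW21}. We include a proof of the following result because it is needed for arbitrary sequences $\lambda_N$. The saddle function in the proof is the one from \cite{MM21}, adapted to cover BPDN.

\begin{proposition}\label{prop:limit}
The system (\ref{eqn:SE}) has a unique solution $(t_*,\theta_*)\in(0,\infty)^2$, and $(t,\theta)\to(t_*,\theta_*)$. Let $\phi(x^\circ,x,v)$ be a function of three real variables with at most quadratic growth, continuous on each of the sets $\{x\ne0\}$ and $\{x=0\}$. Then
$\frac1N\sum_j\phi(x_j^\circ,x_j,v_j)\to\E\phi(X^\circ,X,V)$, where $X$ and $V$ are evaluated at $(t_*,\theta_*)$.
\end{proposition}

\begin{proof}
Under $\Prob_{\rho,t}$, the variables $Z_j:=(\zeta_j-x_j^\circ)/t$ are independent and standard normal, and $|u_j|/t\le|Z_j|+2K/\sigma$ on $\mathcal R_N$. By Bernstein's inequality, (\ref{eqn:Poisson}) and Lemma~\ref{lem:transfer}, w.h.p.\ each of
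\[
 t^{-2}\big|\|u\|^2-\E_{\rho,t}\|u\|^2\big|,\qquad |k-\E_{\rho,t}k|,\qquad |d-\mu|
\]
is at most $N^{3/4}$. Also $|\tau^2/t^2-1|\le N^{-1/4}$ w.h.p. Hence w.h.p.\ $(\rho,t)$ lies in the deterministic subset of $\mathcal R_N$ on which
\[
 \Big|1-\frac{\sigma^2}{t^2}-\frac{\E_{\rho,t}\|u\|^2}{mt^2}\Big|+\Big|1-\frac\lambda\vartheta-\frac{\E_{\rho,t}k}m\Big|\le CN^{-1/4}.
\]
Take any sequence of points from these subsets along which $t$ and $a:=\theta/t=1/\rho$ have limits in $(0,\infty]$. Suppose $a\to\infty$. Then $\E_{\rho,t}k/m\to0$, so $\lambda/\vartheta\to1$. For the LASSO this contradicts $\vartheta=\theta\to\infty$. For BPDN it gives $t\to\lambda_\infty$ and then $\lambda_\infty^2=\sigma^2+\E(X^\circ)^2/\delta$, which was excluded. Next suppose that $a$ has a finite limit, again denoted by $a$, and that $t\to\infty$. Then $\E(|Z|-a)_+^2=\delta=\Prob(|Z|>a)$. This is impossible, since
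\[
 \E(|Z|-a)_+^2<\E\big[|Z|(|Z|-a)_+\big]=\Prob(|Z|>a).
\]
Thus both limits are finite, and they give a solution of (\ref{eqn:SE}).

To prove uniqueness, consider
\[
 \psi(t,\rho):=\frac\rho2\Big(t+\frac{\sigma^2}t\Big)-\frac{\lambda_\infty\rho^{1+\iota}}{1+\iota}+\frac1\delta\,\E\min_{h\in\R}\Big\{\frac{\rho h^2}{2t}-\rho Zh+|X^\circ+h|\Big\}.
\]
This function is strictly convex in $t$ and concave in $\rho$. The inner minimizer is $h=-U$ with $\theta=t/\rho$. Using $\E[ZX]=t\,\Prob(X\ne0)$, one checks that (\ref{eqn:SE}) is equivalent to $\nabla\psi=0$. Thus solutions are saddle points, and so they share the same $t$. For this $t$, the function $\Prob(X\ne0)+\delta\lambda_\infty/\vartheta$ is strictly decreasing in $\theta$, so $\theta$ is unique too. It follows that $(t,\theta)\to(t_*,\theta_*)$.

Finally, Bernstein's inequality and Lemma~\ref{lem:transfer} show that the empirical distribution of $(x_j^\circ,Z_j)$ converges to the law of $(X^\circ,Z)$, together with its second moments. Since $\Prob(|X^\circ+t_*Z|=\theta_*)=0$, the last assertion follows.
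\end{proof}

From now on, $X,V,U$ are evaluated at $(t_*,\theta_*)$. We write $\vartheta_*=\theta_*$ for the LASSO and $\vartheta_*=t_*$ for BPDN.

\section{Exact Regularization for a Fixed First-stage Parameter}\label{sect:fixed}

Assume in this section that $\lambda_\infty>0$. Let $Z'$ be standard normal and independent of $(X^\circ,Z)$. For $\alpha>0$, $c\in\R$ and $\beta\ge0$, define the random interval
\[
 I_\alpha(c,\beta):=cV+\beta X+\frac\beta\alpha\big(\partial|X|-V\big),
\]
which is a single point when $X\ne0$. Put
\begin{equation}\label{eqn:Psi}
 \Psi(\alpha):=\min_{c\in\R,\ \beta\ge0}\ \max_{\gamma\in\R}\ \Big\{\E\dist^2\big(Z'+\gamma U,\ I_\alpha(c,\beta)\big)-\delta t_*^2\gamma^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:Psi}
There is a unique $\alpha_*\in(0,\infty)$ such that $\Psi<\delta$ on $(0,\alpha_*)$ and $\Psi>\delta$ on $(\alpha_*,\infty)$.
\end{lemma}

\begin{proof}
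For a square integrable random variable $P$, let
\[
 Q(P):=\E(Z'-P)^2+\frac{\big(\E[U(Z'-P)]\big)^2}{\delta\sigma^2}=\max_\gamma\big\{\E(Z'+\gamma U-P)^2-\delta t_*^2\gamma^2\big\},
\]
where we used $\delta t_*^2=\delta\sigma^2+\E U^2$. The expression in braces is convex in $P$ and concave in $\gamma$. For fixed $(c,\beta)$, the variables $P$ that lie in $I_\alpha(c,\beta)$ almost surely form a weakly compact convex set. By the minimax theorem, $\Psi(\alpha)$ is the infimum of $Q$ over the union of these sets.

If $Q(P)\le Q(0)=1$, then $\E P^2\le4$. On $\{X\ne0\}$ we have $P=cV+\beta X$, and $V$ and $X$ are linearly independent there. Hence $(c,\beta)$ may be restricted to a compact set independent of $\alpha$, and the infimum is attained.

The intervals $I_\alpha(c,\beta)$ shrink as $\alpha$ grows, so $\Psi$ is nondecreasing. As $\alpha\to\infty$, a minimizer $P$ is within $O(1/\alpha)$ of a variable independent of $Z'$, so $\Psi(\alpha)\to1$. As $\alpha\to0$, the projection of $Z'$ onto $I_\alpha(0,\sqrt\alpha)$ converges in $L^2$ to $Z'\mathbf 1_{\{X=0\}}$. Therefore $\Psi(0+)\le\Prob(X\ne0)<\delta$ by (\ref{eqn:SE}).

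It remains to exclude $\Psi(\alpha_1)=\Psi(\alpha_2)<1$ with $\alpha_1<\alpha_2$. Let $P\in I_{\alpha_2}(c,\beta)$ be a minimizer for $\alpha_2$. Then $\beta>0$, since $Q(cV)\ge1$. On $\{X=0\}$ we have $|V|<1$ almost surely, so there $P$ lies in the interior of $I_{\alpha_1}(c,\beta)$. As $P$ is also a minimizer for $\alpha_1$, the gradient of $Q$ vanishes on this event. Thus $Z'=P-\gamma U$ on $\{X=0\}$ for a constant $\gamma$. But $P$ and $U$ are bounded on that event and $Z'$ is not, a contradiction.
\end{proof}

The statistical dimension of a closed convex cone $\Ccal\subseteq\R^N$ is $\sd(\Ccal):=\E\dist^2(g,\Ccal^\circ)$, where $g$ is standard normal and $\Ccal^\circ$ is the polar cone. Let $\mathcal L$ be a uniformly random subspace of codimension $m-1$. By \cite[Theorem I]{ALMT14}, with probability at least $1-4e^{-\varepsilon^2N/8}$, the intersection $\Ccal\cap\mathcal L$ is trivial if $\sd(\Ccal)\le m-1-\varepsilon N$, and nontrivial if $\sd(\Ccal)\ge m-1+\varepsilon N$.

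\begin{theorem}\label{thm:fixed}
If $\lambda_\infty>0$, then $\abar\to\alpha_*$ in probability, both for the LASSO and for BPDN.
\end{theorem}

\begin{proof}
Fix a positive $\alpha\ne\alpha_*$, condition on $(x,v,y,t)$, and let $\Ccal:=\Sigma^{1/2}\Kcal_\alpha$. We first show that $\sd(\Ccal)/N\to\Psi(\alpha)$. The polar cones are
\[
 \Ccal^\circ=\Sigma^{-1/2}\Kcal_\alpha^\circ,\qquad \Kcal_\alpha^\circ=\R v+\R_+\big(\alpha x+\partial\|x\|_1-v\big).
\]
The matrix $\Sigma^{-1/2}-I$ has rank at most one and norm $\tau/\sigma-1$, which is bounded w.h.p. Replacing $g$ by $\Sigma^{-1/2}g$ thus changes $\dist(g,\Ccal^\circ)$ by $O(1)$ in $L^2$. By (\ref{eqn:Sigma}),
\[
 \frac1N\dist^2(\Sigma^{-1/2}g,\Ccal^\circ)=\min_{p\in\Kcal_\alpha^\circ}\Big\{\frac{\|g-p\|^2}N+\frac{\big(u^T(g-p)/N\big)^2}{(m/N)\sigma^2}\Big\}.
\]
This is the minimization of $Q$ from the proof of Lemma~\ref{lem:Psi}, with the empirical distribution of $(u_j,x_j,v_j,g_j)$ in place of the law of $(U,X,V,Z')$. It therefore equals the empirical version of (\ref{eqn:Psi}), in which $m\tau^2/N$ replaces $\delta t_*^2$.

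By Proposition~\ref{prop:limit}, the Gram matrix of $s/\sqrt N$ and $x_\Scal/\sqrt N$ has a positive definite limit. Hence w.h.p.\ $(c,\beta)$ may be restricted to a fixed compact set, as before. Then $\|p\|=O(\sqrt N)$, so $\gamma$ may be restricted to a fixed compact interval as well. On these sets the empirical objective in (\ref{eqn:Psi}) has a Lipschitz constant that is bounded w.h.p. It converges pointwise by Gaussian concentration in $g$ and Proposition~\ref{prop:limit}. The min-max value thus converges to $\Psi(\alpha)$. The bound $\dist(g,\Ccal^\circ)\le\|g\|$ gives uniform integrability, and $\sd(\Ccal)/N\to\Psi(\alpha)$ follows.

Since $\Kcal_\alpha\subseteq v^\perp$, we have $\ker A\cap\Kcal_\alpha=\ker B\cap\Kcal_\alpha$. Under $\Prob_\Sigma$, the subspace $\Sigma^{1/2}\ker B$ is uniformly distributed with codimension $m-1$. Hence, outside an event of exponentially small $\Prob_\Sigma$-probability, this intersection is trivial if $\alpha<\alpha_*$ and nontrivial if $\alpha>\alpha_*$. By Proposition~\ref{prop:density}(i) and the Cauchy--Schwarz inequality, an event of $\Prob_\Sigma$-probability $q$ has true conditional probability at most $m\sqrt{3q}$. Lemma~\ref{lem:threshold}(ii) completes the proof.
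\end{proof}

\begin{remark}\rm
Imposing $c=\beta/\alpha$ and $\gamma=0$ in (\ref{eqn:Psi}) gives the usual descent cone formula for a target independent of $A$, as in \cite{BTCB14}. The free variable $c$ reflects that the first stage places the subgradient $v$ in $\range(A^T)$. The variable $\gamma$ accounts for the correlation between $A$ and the error $u$.
\end{remark}

\section{Exact Regularization for a Vanishing First-stage Parameter}\label{sect:vanishing}

Assume in this section that $\lambda_\infty=0$. Then $(t_*,\theta_*)$ is the same for the LASSO and BPDN, and $d/N\to0$. Let $p_*$ be the density of $X^\circ+t_*Z$. Define $\mu_N:=m\lambda/\vartheta_*$ and the positive constants $\nu$ and $\kappa$ by
\begin{equation}\label{eqn:constants}
 \nu:=\theta_*\big(p_*(\theta_*)+p_*(-\theta_*)\big),\qquad
 \kappa^2:=\min_{c\in\R}\Big\{\E(X-c\operatorname{sgn}X)^2+\frac{\big(\E[U(X-c\operatorname{sgn}X)]\big)^2}{\delta\sigma^2+\E[U^2\mathbf 1_{\{X=0\}}]}\Big\},
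\end{equation}
where $\operatorname{sgn}0=0$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

\subsection{Nearly Active Dual Constraints}

Put $\eta_j:=N(1-|\zeta_j|/\theta)$. This number is negative for $j\in\Scal$. For $j\in\Tcal$ it is the scaled slack $N(1-|v_j|)\in(0,N]$. Let $\eta_{(1)}\le\eta_{(2)}\le\cdots$ be the ordered positive values, and let $\mathsf n(r)$ be the number of them in $(0,r]$.

\begin{proposition}\label{prop:slack}
\begin{itemize}
\item[(i)] The variable $\sup_{r\ge1+\mu_N}\mathsf n(r)/r$ is bounded in probability.
\item[(ii)] If $\mu_N\to\infty$, then $d/\mu_N\to1$ and $\mathsf n(r\mu_N)/\mu_N\to\nu r$ for each $r>0$.
\item[(iii)] If $\mu_N\to\mu_\infty<\infty$, then $(d,\eta_{(1)},\ldots,\eta_{(M)})\Rightarrow(\mathsf d,\Gamma_1/\nu,\ldots,\Gamma_M/\nu)$ for each $M$, where $\mathsf d$ is Poisson with mean $\mu_\infty$ and independent of $(\Gamma_i)$.
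\end{itemize}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:limit}, we may restrict $(t,\theta)$ to deterministic neighborhoods shrinking to $(t_*,\theta_*)$. Then $\mu=(1+o(1))\mu_N$. Under $\Prob_{\rho,t}$, the number of $\eta_j$ in $(0,r]$ is a sum of independent indicators. Its mean is at most $Cr$, and it equals $(\nu+o(1))r$ when $r=o(N)$. The same is true for $[-r,0)$. Chernoff's bound and Lemma~\ref{lem:transfer} give two consequences. First, along any sequence $\log^2N\le r=o(N)$, both counts are $(\nu+o_P(1))r$. Second, by a union bound over dyadic $r$, w.h.p.\ $\mathsf n(r)\le Cr$ for all $r\ge\log^2N$. Passing to subsequences, it suffices to treat two cases.

{\bf Case (a)}: $\mu_N\ge\log^2N$. Then $d/\mu\to1$ by (\ref{eqn:Poisson}) and Lemma~\ref{lem:transfer}. Since $\mu_N=o(N)$, the estimates above give (i) and (ii).

{\bf Case (b)}: $\mu_N<\log^2N$. Now (\ref{eqn:Poisson}) and Lemma~\ref{lem:transfer} give $d\le\log^3N$ w.h.p. Let $R:=N^{1/4}$, $\Jcal:=\{j\,|\,|\eta_j|\le R\}$, and $L:=|\Jcal|=(2\nu+o_P(1))R$. Under $\Prob_{\rho,t}$, the variable $2\mathsf n(R)-L$ is a sum of independent bounded terms, with mean $O(R^2/N)$ and variance $O(R)$. By Bernstein's inequality and Lemma~\ref{lem:transfer}, $|\mathsf n(R)-L/2|\le L^{2/3}$ w.h.p.

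Condition on $\rho$, $t$, the set $\Jcal$, the entries of $\zeta$ outside $\Jcal$, and the signs of those in $\Jcal$. This fixes $n_0:=\mathsf n(R)-d=L+|\Scal\setminus\Jcal|-m$, and w.h.p.\ $|n_0-L/2|\le2L^{2/3}$. Let $\eta_\Jcal$ range over $[-R,R]^L$. For $j\in\Jcal$, each of $\zeta_j,u_j,v_j$ stays bounded and varies by $O(R/N)$. Hence $\|\zeta-x^\circ\|^2$, $\|u\|^2$ and $u^Tv$ vary by $O(N^{-1/2})$, while $k$, $\omega$ and $u_\Scal^Ts$ vary by $O(R)$. W.h.p.\ $Y$ is bounded and $D$ is of order $N$. Thus $mY^2$ varies by $O(N^{-1/2})$, and $D$ varies by a factor $1+O(R/N)$. By (\ref{eqn:density}), the conditional density of $\eta_\Jcal$ is proportional to $(1+o(1))\Poi_\mu(d)$, uniformly on the cube.

Up to $o(1)$ in total variation, the conditional law is therefore the following. The probability of $d=i$ is proportional to $\binom L{n_0+i}\Poi_\mu(i)$. Given $d$, the $n_0+d$ positive entries of $\eta_\Jcal$ are independent and uniform on $(0,R]$. The ratio
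\[
 \binom L{n_0+i+1}\Big/\binom L{n_0+i}=\frac{L-n_0-i}{n_0+i+1}
\]
is at most $1+CL^{-1/3}$ for all admissible $i\ge0$, and at least $1-CL^{-1/3}$ for $i\le\log^3N$. Since $\mu=O(\log^2N)$, the law of $d$ is within $o(1)$ of $\Poi_\mu$ in total variation.

Statements (ii) and (iii) now follow from the law of large numbers and the Poisson limit for $(\nu+o(1))R$ uniform points in $(0,R]$. For these points, Chernoff's bound over dyadic $r\in[1,R]$ supplies the remaining range of (i).
\end{proof}

\subsection{Reduction to a Random Polytope}

\begin{lemma}\label{lem:reduction}
Let $n:=d+1$. W.h.p.\ the threshold has the representation
\[
 \abar=\frac{\varrho\,\mathsf H}{(\kappa+o_P(1))N^{3/2}},\qquad
 \mathsf H:=\sup\big\{\xi_1\ \big|\ \xi\in\R^n,\ \ \eta_j-2N\le(g_j+e_j)^T\xi\le\eta_j\ \ \forall\,j\in\Tcal\big\}.
\]
Given $(x,v,y,t)$, the variables $\varrho\sim\chi_{d+3}$ and $g_j\sim\mathcal N(0,I_n)$ are independent. The vectors $e_j$ may depend on them, and $\max_j\|e_j\|\to0$.
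\end{lemma}

\begin{proof}
Condition on $(x,v,y,t)$. Choose the basis in (\ref{eqn:Bartlett}) so that
\[
 \Sigma_\Scal^{-1/2}s=\kappa_1f_k,\qquad \Sigma_\Scal^{-1/2}x_\Scal=\kappa_2f_{k-1}+\kappa_3f_k,\qquad\kappa_1,\kappa_2\ge0.
\]
Then $\kappa_2^2=\min_c(x_\Scal-cs)^T\Sigma_\Scal^{-1}(x_\Scal-cs)$. By (\ref{eqn:Sigma}) and Proposition~\ref{prop:limit}, we have $\kappa_2/\sqrt N\to\kappa$, $\kappa_1\ge\sqrt k$, and $\kappa_3=O_P(\sqrt N)$.

Write the elements of $\range(A^T)$ as $(1+c)v+B^T\xi$. By Lemma~\ref{lem:threshold}(i), $\abar$ is the supremum of those $\alpha$ for which some $(c,\xi)$ satisfies
\[
 B_\Scal^T\xi=\alpha x_\Scal-cs,\qquad \|(1+c)v_\Tcal+B_\Tcal^T\xi\|_\infty\le1.
\]
The equation says that $\xi$ lies in the $n$-dimensional space $W:=\{h_1,\ldots,h_{k-2}\}^\perp$, and that
\[
 h_{k-1}^T\xi=\alpha\kappa_2,\qquad h_k^T\xi=\alpha\kappa_3-c\kappa_1.
\]
Thus $\alpha$ and $c$ are linear functions of $\xi\in W$. Identify $W$ isometrically with $\R^n$, taking the first axis along $\Pi_Wh_{k-1}$. Then $\alpha=\varrho\,\xi_1/\kappa_2$ with $\varrho:=r_{k-1}$. The weight (\ref{eqn:Bartlett}) multiplies the $\chi^2_{d+1}$ density of $\varrho^2$ by $\varrho^2$, so $\varrho\sim\chi_{d+3}$. The same weight gives $\E\|\Pi_Wh_k\|^2\le d+3$. Hence the linear functions $\alpha$ and $c$ have norms $O_P(\sqrt{n/N})$.

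The weight $J$ involves only $B_\Scal$. Given $B_\Scal$, Gaussian regression therefore yields
\[
 B_\Tcal=-\omega^{-1}B_\Scal u_\Scal u_\Tcal^T+G\big(I-\omega^{-1}u_\Tcal u_\Tcal^T\big)^{1/2},
\]
where $G$ is a standard normal matrix independent of $B_\Scal$. The square root equals $I-\beta_0u_\Tcal u_\Tcal^T$ with $0\le\beta_0\le1/\omega$. Let $g_j$ be the projection onto $W$ of the $j$th column of $G$. For $j\in\Tcal$, the $j$th entry of $(1+c)v+B^T\xi$ is $v_j+(g_j+e_j)^T\xi$, where
\[
 e_j^T\xi:=c\,v_j-u_j\Big(\omega^{-1}u_\Scal^T(\alpha x_\Scal-cs)+\beta_0(Gu_\Tcal)^T\xi\Big).
\]
Here $|u_j|=|x_j^\circ|\le K$ and $\omega\ge m\sigma^2$. The numbers $u_\Scal^Tx_\Scal$ and $u_\Scal^Ts$ are $O_P(N)$, and $\|\Pi_WGu_\Tcal\|=O_P(\sqrt{nN})$. Thus $\max_j\|e_j\|=O_P(\sqrt{n/N})\to0$. It remains to multiply $g_j$ and $e_j$ by the sign of $v_j$ and to replace $\xi$ by $\xi/N$.
\end{proof}

When $n$ grows, we evaluate $\mathsf H$ by Gordon's inequality \cite{Gordon88} in the following form \cite{TOH15}. Let $\xi$ and $p$ range over compact sets, let $\phi$ be continuous, and let $G,g,h$ have independent standard normal entries. Then for each $c\in\R$,
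\[
 \Prob\Big(\min_\xi\max_p\big\{p^TG\xi+\phi(\xi,p)\big\}<c\Big)\le2\,\Prob\Big(\min_\xi\max_p\big\{\|\xi\|g^Tp+\|p\|h^T\xi+\phi(\xi,p)\big\}\le c\Big).
\]

\begin{lemma}\label{lem:Gordon}
Let $I$ be a nonempty compact convex set, $\Lambda\subset[0,\infty)$ be compact, and $r>0$. Then
\begin{itemize}
\item[(i)] $\Prob(G\xi\in I\mbox{ for some }\xi\mbox{ with }\|\xi\|\in\Lambda)\le2\,\Prob(\dist(r'g,I)\le r'\|h\|\mbox{ for some }r'\in\Lambda)$;
\item[(ii)] $\Prob(G\xi\notin I\mbox{ for all }\xi\mbox{ with }\|\xi\|\le r)\le2\,\Prob(\dist(rg,I)\ge r\|h\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma_I$ be the support function of $I$. Then $\dist(q,I)$ is the positive part of $\max_{\|p\|=1}\{p^Tq-\sigma_I(p)\}$. The event in (i) implies $\min_{\|\xi\|\in\Lambda}\max_{\|p\|=1}\{p^TG\xi-\sigma_I(p)\}\le0$. Apply Gordon's inequality and let $c\downarrow0$. By strict separation, the event in (ii) implies $\min_{\|p\|=1}\max_{\|\xi\|=r}\{\sigma_I(p)-p^TG\xi\}<0$. Apply the inequality to $-G^T$ with $c=0$. Up to the sign of $g$, the comparison value is at least $r\|h\|-\dist(rg,I)$.
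\end{proof}

For $n\ge1$ and independent $g_i\sim\mathcal N(0,I_n)$, independent of $(\Gamma_i)$, define
\[
 H_n:=\max\{\xi_1\ |\ \xi\in\R^n,\ \ g_i^T\xi\le\Gamma_i\ \ \forall\,i\ge1\}.
\]
The feasible set is almost surely a polytope, namely the zero cell of an isotropic Poisson hyperplane process. For $n=1$, the variable $H_1=\min_i\Gamma_i/(g_i)_+$ is exponential with mean $\sqrt{2\pi}$.

\begin{proposition}\label{prop:H}
\begin{itemize}
\item[(i)] If $\mu_N\to\infty$, then $\mathsf H/n\to\sqrt{2\pi/3}\,/\nu$.
\item[(ii)] If $\mu_N\to\mu_\infty<\infty$, then $(\varrho,\nu\mathsf H)\Rightarrow(\chi_{\mathsf d+3},H_{\mathsf d+1})$, where the two components are independent given $\mathsf d$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Condition on $(x,v,y,t)$. Let $\mathcal Z$ be the feasible set defining $\mathsf H$, divided by $n$. It is convex and contains the origin. Let $G$ have the rows $g_j^T$. For $\varepsilon\in[-1,1]$, put
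\[
 I_\varepsilon:=\prod_{j\in\Tcal}\Big[\frac{\eta_j-2N}n-\varepsilon,\ \frac{\eta_j}n+\varepsilon\Big].
\]
For a standard normal vector $g$ and each $r\ge0$, we claim that
\begin{equation}\label{eqn:F}
 \frac1n\dist^2(rg,I_\varepsilon)\ \to\ F_\varepsilon(r):=\nu\int_0^\infty\E(rZ-a-\varepsilon)_+^2\,da=\frac\nu3\,\E(rZ-\varepsilon)_+^3.
\end{equation}
The mean contribution of the upper endpoints is $\frac1n\sum_j\E(rZ-\eta_j/n-\varepsilon)_+^2$. It converges to the integral by Proposition~\ref{prop:slack}(ii), the tail being controlled by Proposition~\ref{prop:slack}(i). The same estimate with fourth powers shows that the variance is $O_P(1/n)$. The lower endpoints are at most $1-N/n$. Their mean contribution is thus at most $\frac Nn\E(rZ+1-N/n)_+^2$, which tends to zero because $N/n\to\infty$. This proves (\ref{eqn:F}).

Put $r_*:=\sqrt{2\pi}/\nu$ and $R:=2r_*$. Since $\E Z_+^3=2/\sqrt{2\pi}$,
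\[
 F_0(r)=\frac{2r^3}{3r_*},\qquad \max_{r\ge0}\{r^2-F_0(r)\}=r_*^2-F_0(r_*)=\frac{r_*^2}3,\qquad F_0(R)>R^2.
\]
Moreover, $F_\varepsilon\to F_0$ locally uniformly as $\varepsilon\to0$. For fixed $\varepsilon>0$ we have $R\max_j\|e_j\|\le\varepsilon$ w.h.p. Then for $\|\xi\|\le R$,
\[
 G\xi\in I_{-\varepsilon}\ \Longrightarrow\ \xi\in\mathcal Z\ \Longrightarrow\ G\xi\in I_\varepsilon.
\]
We apply Lemma~\ref{lem:Gordon} three times, noting that $\|h\|^2/n\to1$.

First, take $\varepsilon$ so small that $F_\varepsilon(R)>R^2$. By Lemma~\ref{lem:Gordon}(i) with $\Lambda=\{R\}$, w.h.p.\ $\mathcal Z$ misses the sphere of radius $R$. Hence it lies inside this sphere.

Second, let $a>r_*/\sqrt3$. Then $F_0(\sqrt{a^2+r^2})-r^2\ge a^2-r_*^2/3>0$ for all $r$. For small $\varepsilon$, we thus have $F_\varepsilon(\sqrt{a^2+r^2})>r^2$ on $[0,R]$. Let $g'$ be the first column of $G$. The functions $r\mapsto\dist(ag'+rg,I_\varepsilon)/\sqrt n$ are convex on $\R$ and converge pointwise by (\ref{eqn:F}), so they converge uniformly on $[0,R]$. Apply Lemma~\ref{lem:Gordon}(i) to the other columns of $G$, the set $I_\varepsilon-ag'$, and $\Lambda=[0,R]$. It shows that w.h.p.\ no point of $\mathcal Z$ has $\xi_1=a$. By convexity, $\mathsf H/n\le a$.

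Third, let $0<a<r_*/\sqrt3$ and $r^2:=r_*^2-a^2$. Then $F_{-\varepsilon}(r_*)<r^2$ for small $\varepsilon$. Apply Lemma~\ref{lem:Gordon}(ii) to the other columns of $G$ and the set $I_{-\varepsilon}-ag'$. W.h.p.\ there is a vector $\xi$ with $\xi_1=a$, $\|\xi\|\le r_*$ and $G\xi\in I_{-\varepsilon}$. Thus $\mathsf H/n\ge a$, and (i) follows.

(ii) Since $d$ is tight, we may fix its value. Order the constraints by increasing $\eta_j$. By Proposition~\ref{prop:slack}(iii) and Lemma~\ref{lem:reduction}, the variable $\varrho$ and the data of the first $M$ upper constraints converge jointly in law. The limit consists of a $\chi_{d+3}$ variable and the independent system $g_i^T\xi\le\Gamma_i/\nu$, $i\le M$.

Given $\varepsilon>0$, choose $R$ such that, for all large $M$, this limiting system defines a polytope inside the open ball of radius $R$ with probability at least $1-\varepsilon$. At a bounded polytope for which the origin is strictly feasible, the maxima of $\xi_1$ and $\|\xi\|$ are continuous in the data. It therefore suffices to show that the other constraints hold on the whole ball, except with small probability.

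By Proposition~\ref{prop:slack}(i), there is a $C$ such that, with probability at least $1-\varepsilon$, we have $\eta_{(i)}\ge i/C$ for all $i>C(1+\mu_N)$. On this event, the probability that an upper constraint with index $i>M$ cuts the ball is at most $\sum_{i>M}\Prob\big(R(\|g_1\|+1)\ge i/C\big)+o(1)$. The sum tends to zero as $M\to\infty$. The same argument applies to the limiting system. The lower constraints hold on the ball w.h.p., because $\eta_j-2N\le-N$. Letting $N\to\infty$, then $M\to\infty$, and then $\varepsilon\to0$ proves (ii).
\end{proof}

The constant $\sqrt{2\pi/3}$ is also the one found by Kabluchko \cite{Kab21} for the expected number of facets of a high-dimensional Poisson zero cell.

\subsection{The Three-halves Law and the Critical Window}

\begin{theorem}\label{thm:vanishing}
Let $\lambda\to0$, and let $\nu$ and $\kappa$ be given by (\ref{eqn:constants}). For both the LASSO and BPDN:
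\begin{itemize}
\item[(i)] If $N\lambda\to\infty$, then
\[
 \frac\abar{\lambda^{3/2}}\ \to\ C_*:=\frac1{\nu\kappa}\sqrt{\frac{2\pi}3}\,\Big(\frac\delta{\vartheta_*}\Big)^{3/2}\qquad\mbox{in probability}.
\]
\item[(ii)] If $m\lambda/\vartheta_*\to\mu_\infty\in[0,\infty)$, then
\[
 \nu\kappa\,N^{3/2}\,\abar\ \Rightarrow\ \chi_{\mathsf d+3}\,H_{\mathsf d+1},
\]
where $\mathsf d$ is Poisson with mean $\mu_\infty$ and the two factors are independent given $\mathsf d$.
\item[(iii)] If $N\lambda\to0$, and in particular for BP, then for each $a\ge0$,
\[
 \Prob\big(\nu\kappa\,N^{3/2}\,\abar>a\big)\ \to\ \sqrt{\frac2\pi}\int_0^\infty r^2\exp\Big(-\frac{r^2}2-\frac a{\sqrt{2\pi}\,r}\Big)\,dr.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In (i), Proposition~\ref{prop:slack}(ii) gives $n/\mu_N\to1$, and hence $\varrho/\sqrt{\mu_N}\to1$. By Lemma~\ref{lem:reduction} and Proposition~\ref{prop:H}(i),
\[
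 \abar=(1+o_P(1))\,\frac{\sqrt{2\pi/3}}{\nu\kappa}\Big(\frac{\mu_N}N\Big)^{3/2},
\]
which is the assertion. Statement (ii) follows from Lemma~\ref{lem:reduction} and Proposition~\ref{prop:H}(ii). Statement (iii) is the case $\mu_\infty=0$, in which $\mathsf d=0$ and $H_1$ is exponential with mean $\sqrt{2\pi}$.
\end{proof}

\begin{example}\rm
Let $x^\circ=0$, so that $U=-X$. Define $a$ by $\Prob(|Z|>a)=\delta$, and let $q:=2\varphi(a)/\delta$. Then $\E(|Z|-a)_+=\delta(q-a)$ and $\E(|Z|-a)_+^2=\delta(1-a(q-a))$. Substitution into (\ref{eqn:SE}) and (\ref{eqn:constants}) gives all the constants of Theorem~\ref{thm:vanishing} in closed form:
\[
 t_*^2=\frac{\sigma^2}{a(q-a)},\qquad\theta_*=a\,t_*,\qquad\nu=\delta aq,\qquad\kappa^2=\delta t_*^2\Big(\frac1{q(q-a)}-1\Big).
\]
\end{example}

\section{Applications to Parameter Selection}\label{sect:rules}

The scaled second stage in \cite[Remark 5.1]{SHK} normalizes the target to have unit $\ell_1$-norm and allows the regularization parameter $1/10$. This is equivalent to $(P_\alpha)$ with $\alpha_1:=1/(10\|x\|_1)$. It is derived there from the choice $\alpha_\infty:=1/(10\|x\|_\infty)$ of \cite{LY13}. The above theorems determine when each choice is exact in the second stage.

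\begin{corollary}\label{coro:rules}
If $\lambda_\infty>0$, both choices are exact w.h.p., and $\abar/(N\alpha_1)\to10\,\alpha_*\,\E|X|$. If $\lambda_\infty=0$, put $\lambda_c:=(10\,C_*N\,\E|X|)^{-2/3}$. Then w.h.p.:
\begin{itemize}
\item[(i)] $\alpha_1$ is exact if $\liminf\lambda/\lambda_c>1$, and is not exact if $\limsup\lambda/\lambda_c<1$;
\item[(ii)] $\alpha_\infty$ is exact if $\lambda(\log N)^{1/3}\to\infty$, and is not exact if $\lambda(\log N)^{1/3}\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:limit} gives $\|x\|_1/N\to\E|X|>0$. Under $\Prob_{\rho,t}$, the variable $\max_j|\zeta_j-x_j^\circ|/t$ lies in $[\sqrt{\log N},4\sqrt{\log N}]$ except with probability $o(N^{-6})$. By Lemma~\ref{lem:transfer}, $\|x\|_\infty$ is of order $\sqrt{\log N}$ w.h.p. The case $\lambda_\infty>0$ now follows from Theorem~\ref{thm:fixed}.

For $\lambda_\infty=0$, pass to a subsequence along which $N\lambda$ has a limit in $[0,\infty]$. If the limit is infinite, then $\abar=(C_*+o_P(1))\lambda^{3/2}$, and in particular $\abar/\alpha_1=(1+o_P(1))(\lambda/\lambda_c)^{3/2}$. If it is finite, then $\abar=O_P(N^{-3/2})$, which is w.h.p.\ smaller than both $\alpha_1$ and $\alpha_\infty$. Lemma~\ref{lem:threshold}(i) gives (i) and (ii).
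\end{proof}

Thus the scaled rule is smaller than necessary by a factor of order $N$ when $\lambda$ is fixed, and too large by a factor of order $\sqrt N$ for BP. Replacing $1/10$ by another constant only changes the constant in $\lambda_c$.

\section{Conclusions}\label{sect:conclusions}

The exact regularization threshold of the two-stage LASSO and BPDN schemes has been determined for noisy Gaussian measurements in the proportional regime. It tends to a positive constant for a fixed first-stage parameter, follows a three-halves law as that parameter vanishes, and becomes a random quantity of order $N^{-3/2}$ near BP. The analysis covers the standard $\ell_1$-norm without additional constraints, and its constants depend on the signal distribution and the noise level. Estimating these constants from the first-stage output, and treating the fused problems of \cite{SHK} and the regime $m/N\to0$, remain open.

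\end{document}
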